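# Optimal Maxbias at Full Efficiency: Scatter Estimation from High-Dimensional Normal Samples with $o(\sqrt{np})$ Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Of $n$ observations in $\mathbb R^p$, at most $k$ are arbitrary fixed outliers and the others form a normal sample. We consider all scatter estimators that are unbiased at the uncontaminated model and whose efficiency stays away from zero, and we determine the smallest maximal bias, in the worst direction, that they can have. If $p/(\log n)^3\to\infty$, $\limsup p/n<1$ and $1\le k=o(\sqrt{np})$, it is asymptotically equal to $\tau/n$, where $\tau\ge p$ solves
$$\tau-p-p\log(\tau/p)=2k\log(np/k^2).$$
A single affine equivariant estimator attains this whole curve without knowing $k$. It is computed from a subset of data-driven size, has the maximal breakdown point, and has efficiency $1-O(n^{-2})$. It is defined by an exhaustive search, and no fast algorithm is given.

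*AMS subject classifications:* 62F35, 62H12.

*Key words and phrases:* breakdown point; efficiency; high dimension; maxbias curve; minimum covariance determinant; scatter matrix.

## 1. INTRODUCTION

A robust scatter estimator is usually judged by its efficiency, its breakdown point and its maximal bias under contamination. For the minimum covariance determinant (MCD) estimator of Rousseeuw (1985), Croux and Haesbroeck (1999) computed the influence function and the efficiency of each element, and Cator and Lopuhaä (2012) supplied the limit theory. With trimming proportion $\alpha$, the Gaussian efficiency tends to $1-\alpha$ in high dimensions. S-estimators are more efficient, but their bias can be very large. Croux and Haesbroeck concluded that maxbias curves have to be taken into account, and they suggested choosing $\alpha$ from the data. This raises two questions. What is the best possible maxbias curve, and how much efficiency does it cost?

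Maxbias curves of scatter estimators have mostly been studied for functionals in fixed dimension (Yohai and Maronna, 1990; Adrover, 1998; Adrover and Ruiz, 2025). He and Simpson (1993) gave general lower bounds and showed that locally linear functionals suffer from the dimension. High efficiency is known to be compatible with a high breakdown point (He and Wang, 1996; Croux, Dehon, and Yadine, 2011), and there are data-driven rules for the subset size (Riani, Atkinson, and Cerioli, 2009; Li and Jin, 2026).

For growing dimension, Chen, Gao, and Ren (2018) found the minimax rate $\sqrt{p/n}+\varepsilon$ in operator norm, with $\varepsilon$ the fraction of outliers. This rate does not register $o(\sqrt{np})$ outliers at all, although their effect on an element can far exceed its standard error. Chen, Ding, Majid, and McKelvie (2026) recover the average of the uncontaminated data, and Iverson, Kamath, Mouzakis, and Smith (2026) determine the optimal finite-sample sensitivity of a mean estimator up to logarithmic factors. Chen and Cherapanamjeri (2023) give lower bounds for equivariant mean estimation under moment assumptions.

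This paper answers both questions at the normal model, with the exact constant, when $p/(\log n)^3\to\infty$, $\limsup p/n<1$ and the number of outliers is $o(\sqrt{np})$. First, we prove a lower bound for every estimator, equivariant or not, that is unbiased at the model and has efficiency bounded away from zero. Second, we construct one estimator that meets the bound for all these numbers of outliers at once, with efficiency tending to one and the maximal breakdown point. In this range the three criteria therefore have a common optimum. For more outliers, at a fixed distance from breakdown, we prove optimality only up to a constant factor.

Section 2 gives the lower bound and Section 3 the estimator. Section 4 compares the optimal curve with what influence functions predict, and Section 5 concludes. Proofs are in the Appendix.

## 2. LOWER BOUND FOR THE MAXBIAS CURVE

A scatter estimator $V$ is a measurable function of $x_1,\dots,x_n\in\mathbb R^p$ with values in the symmetric matrices. Throughout, $n\ge p+3$. In a *sample with at most $k$ outliers*, at most $k$ observations are fixed points, and the remaining *regular* ones are independent $N(\mu,\Sigma)$. The finite-sample maxbias curve is
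$$B(V;k)=\sup\left|\frac{E(a^tVa)}{a^t\Sigma a}-1\right|. \tag{2.1}$$
The supremum is over $\mu$, $\Sigma$, $a\ne0$, and the positions and values of at most $k$ outliers. It is infinite if one of the expectations does not exist. By conditioning, (2.1) also covers random outliers that are independent of the regular observations.

We call $V$ *unbiased* if $B(V;0)=0$. Its efficiency relative to the sample covariance matrix is
$$\mathrm{Eff}(V)=\inf_{\mu,\Sigma,a}\ \frac{2(a^t\Sigma a)^2}{(n-1)\operatorname{Var}(a^tVa)},$$
computed without outliers.

A positive definite affine equivariant estimator with finite mean becomes unbiased after multiplication by a consistency factor. For such an estimator, $B$ and Eff are simply the maximal bias and the efficiency of the element $V_{11}$ at $\Phi=N(0,I_p)$. The bias of an off-diagonal element is also at most $B$.

The curve starts with a finite-sample version of the familiar fact that gross-error sensitivities grow with the dimension (Hampel *et al.*, 1986).

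**Proposition 1.** *Every unbiased $V$ with finite variances at the model satisfies $B(V;1)\ge(p+1)/n$.*

Put $\psi(x)=x-1-\log x$ and $\Lambda=\log(np/k^2)$. For $1\le k\le\sqrt{np}$, let $\tau=\tau(n,p,k)\ge p$ be the solution of
$$p\,\psi(\tau/p)=2k\Lambda. \tag{2.2}$$
We let $p$, $k$ and $V$ depend on $n\to\infty$, subject to
$$\frac{p}{(\log n)^3}\to\infty,\qquad \limsup\frac pn<1,\qquad k\ge1,\qquad \frac{k^2}{np}\to0. \tag{2.3}$$

**Theorem 1.** *Assume (2.3). If $V$ is unbiased and $\liminf\mathrm{Eff}(V)>0$, then*
$$B(V;k)\ge(1-o(1))\,\tau/n .$$

The bound has three regimes.

- If $k\Lambda=o(p)$, then $\tau\sim p$, so the curve is flat.
- If $p=o(k\Lambda)$, then $\tau/n\sim2\varepsilon\log\{p/(n\varepsilon^2)\}$, where $\varepsilon=k/n$.
- In between, $\tau$ exceeds $p+2k\Lambda$ by a term of the same order (Table I).

TABLE I. Particular Values of the Solution of (2.2)

| $k\Lambda/p$ | 0 | 0.01 | 0.1 | 0.5 | 1 | 10 |
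|---|---|---|---|---|---|---|
| $\tau/p$ | 1 | 1.21 | 1.77 | 3.15 | 4.51 | 24.19 |

Each regime has its own least favorable outliers. In the first, a single point of typical length suffices. In the second, the outliers lie in the two tails of one hidden projection and look normal in the orthogonal directions. In the transition, they are normal points with a weak mutual correlation.

## 3. AN ESTIMATOR WITH DATA-DRIVEN TRIMMING

The estimator looks for the largest subset on which, in every projection, the univariate MCD scales relate to the variance as they do in a normal sample.

For $y\in\mathbb R^m$ let $Q_0(y)=\sum(y_i-\bar y)^2$. Let $Q_j(y)$ be the smallest value of $Q_0$ after deleting $j$ coordinates, which is the univariate MCD objective. Put
$$\theta_j(y)=1-Q_j(y)/Q_0(y).$$

Let $I\subset\{1,\dots,n\}$ have size $m\ge h=\lfloor(n+p+1)/2\rfloor$. Write $S_I$ for its covariance matrix and $W_I=(m-1)S_I$ for its matrix of centered sums of squares and products. If $S_I$ is nonsingular, define
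$$\theta_j(I,a)=\theta_j\big((a^tx_i)_{i\in I}\big),\qquad \theta_j^+(I)=\max_{a\ne0}\theta_j(I,a),\qquad \theta_j^-(I)=\min_{a\ne0}\theta_j(I,a).$$
The last two statistics are affine invariant. Denote by $\Theta^\pm_{j,m}$ their values on an independent sample of size $m$ from $\Phi$. The smallest $P$-value of $I$ is
$$\pi(I)=\min_{1\le j\le m-p-1}\min\Big\{P\big(\Theta^+_{j,m}\ge\theta_j^+(I)\big),\ P\big(\Theta^-_{j,m}\le\theta^-_j(I)+1/n\big)\Big\}, \tag{3.1}$$
with $\pi(I)=0$ if $S_I$ is singular. We call $I$ *accepted* if $\pi(I)\ge n^{-4}$.

Among the subsets maximizing $\min\{\pi(I),n^{-4}\}$, select those of largest size. These are the largest accepted subsets whenever some subset is accepted. Let $\tilde V$ be the average of $S_I$ over the selected subsets, and put
$$V^*=\tilde V/E_\Phi(\tilde V_{11}).$$

Selecting a large subset with stable moments is the idea behind the resilience criterion of Steinhardt, Charikar, and Valiant (2018). For the mean, see also S. Chen *et al.* (2026) and Iverson *et al.* (2026). Calibration by normal envelopes is used in the forward search of Riani *et al.* (2009). The particular statistics in (3.1) are what yields the exact constant.

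**Theorem 2.** *The estimator $V^*$ is affine equivariant and unbiased. For all $n\ge p+3$:*

(i) *$\mathrm{Eff}(V^*)\ge1-Cn^{-2}$, with an absolute constant $C$.*

(ii) *At every sample in general position, the replacement breakdown point of $V^*$ is $\lfloor(n-p+1)/2\rfloor/n$.*

No affine equivariant scatter estimator has a higher breakdown point at such samples (Davies, 1987).

The bias is controlled by the fact that large accepted subsets have nearly the same covariance matrix, whatever the data. Put
$$\Delta(I,J)=\max_{a\neq0}\left|\log\frac{a^tS_Ia}{a^tS_Ja}\right|,\qquad b=p+k\log(e+np/k^2).$$

**Proposition 2.** *Let $I$ and $J$ be accepted subsets of any data set, both of size at least $n-k$.*

(i) *Fix $\eta>0$. If $k\ge1$, $p\ge\log n$, $2k+p\le(1-\eta)n$ and $n\ge n_0(\eta)$, then $\Delta(I,J)\le C_\eta b/n$.*

(ii) *If (2.3) holds and $p/n\to0$, then $\Delta(I,J)\le(1+o(1))\tau/n$, uniformly in the data and in $I$ and $J$.*

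**Theorem 3.** *Under (2.3),*
$$B(V^*;k)=(1+o(1))\,\tau/n .$$
*Under the conditions of Proposition 2(i), $B(V^*;k)\le C_\eta b/n$.*

**Corollary 1.** *Let $p/(\log n)^3\to\infty$, $k\ge1$ and $2k+p\le(1-\eta)n$ for a fixed $\eta>0$. Let $V$ be unbiased with $\liminf\mathrm{Eff}(V)>0$. Then $\limsup B(V^*;k)/B(V;k)$ is finite. It is at most 1 if $k=o(\sqrt{np})$.*

*Remark 1.* The set $J$ of regular observations is accepted with probability at least $1-2n^{-3}$. On this event, the bounds of Proposition 2 apply to the distance between $\tilde V$ and $S_J$ for all values of the outliers simultaneously. They therefore also hold when these values are chosen after seeing the regular observations.

## 4. COMPARISON WITH INFLUENCE FUNCTIONS

By Theorem 1 of Croux and Haesbroeck (1999), the gross-error sensitivity of an element of the MCD at $\Phi$ is at least of order $p$ for fixed $\alpha$. Linear extrapolation then predicts a bias of order $kp/n$ or more, and Proposition 1 seems to predict the same for every unbiased estimator.

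Theorem 3 shows that this prediction fails for the optimal estimator. Take $p\sim n^u$ and $k\sim n^v$, with $0<u<1$ and $0\le v<(1+u)/2$. Then
$$B(V^*;k)\sim\begin{cases}p/n,& v<u,\\[2pt] 2(1+u-2v)\,k\log n/n,& v\ge u.\end{cases}$$
In the first case, $n^v$ outliers cause no more bias, to first order, than a single outlier must cause.

This behavior is out of reach for estimators whose von Mises expansion stops at a low order.

**Proposition 3.** *Let $V$ be an unbiased U-statistic of order $D$ with finite variances at the model. Suppose its kernel remains integrable when some arguments are fixed. Then, for $1\le k\le n$,*
$$B(V;k)\ge\Big(\frac{k}{D^2}-1\Big)\frac{p+1}{2n}.$$

## 5. CONCLUSION

Under (2.3), the optimal maxbias curve of unbiased scatter estimators with nonvanishing efficiency is $\tau/n$. Giving up a fixed fraction of efficiency, the maximal breakdown point or affine equivariance does not lower it. Knowing the number of outliers does not lower it either.

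The exact constant remains open when $k$ is of order $\sqrt{np}$ or larger, and also for an off-diagonal element considered by itself. We have treated neither nonnormal elliptical models nor the maxbias curve of the MCD itself. Finally, $V^*$ involves all subsets and all projections, and we do not know whether a polynomial-time estimator can attain its curve.

## 6. APPENDIX

The positive constants $C$ and $c$ may change from line to line. They may depend on numbers declared fixed and on the lower bound for the efficiency. Matrix inequalities are in the Löwner order. We use $P(\chi^2_p\ge xp)\le e^{-p\psi(x)/2}$ for $x\ge1$. Under (2.3),
$$\Lambda\to\infty,\qquad \Lambda\le2\log n,\qquad k\Lambda=o(n),\qquad p+2k\Lambda\le\tau\le C(p+k\Lambda).$$

In the first two proofs, $X$ is the $n\times p$ data matrix and $E$ refers to independent standard normal entries. We write $S_0=X^tX/n$, $\langle F,G\rangle=\operatorname{tr}(FG)$ and $\|F\|^2=E\langle F,F\rangle$.

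### Proof of Proposition 1

The statistic $X^tX$ is complete and sufficient for the family $N(0,\Sigma)$. Unbiasedness therefore gives
$$E(V\mid X^tX)=S_0. \tag{6.1}$$
Hence
$$\sum_iE\,x_i^t(V-I_p)x_i=nE\langle S_0-I_p,S_0\rangle=p(p+1).$$
Conditioning on $x_i$ and regarding it as an outlier bounds the $i$th term by $pB(V;1)$. ∎

Identities of this type also underlie the tracing arguments of Dwork *et al.* (2015).

### Proof of Theorem 1

Step 1 uses a hidden direction, as in Diakonikolas, Kane, and Stewart (2017). Step 2 uses a conditioned second moment for a spiked model, as in Perry *et al.* (2018). Indistinguishability of distributions would not control the bias of a single quadratic form, so we compare matrix-valued likelihood ratios with functions of $X^tX$.

By polarization, every element of $V$ has variance at most $C/n$. By (6.1),
$$\|V-S_0\|\le\|V-I_p\|\le Cp/\sqrt n,$$
and $V-S_0$ is orthogonal to all functions of $X^tX$. Thus, if $F$ and $G$ are square integrable and $G$ is a function of $X^tX$,
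$$E\langle V-I_p,F\rangle\ge E\langle S_0-I_p,F\rangle-Cp\,n^{-1/2}\|F-G\|. \tag{6.2}$$

Let $A$ and $A'$ be independent uniform $k$-subsets of $\{1,\dots,n\}$. Put $s=|A\cap A'|$, $\lambda=k^2/n$ and
$$\kappa_j=E\binom sj=\binom kj^2\Big/\binom nj\le\frac{\lambda^j}{j!}.$$

Let $H_m$ denote the orthonormal Hermite polynomials. We use Mehler's formula: if $y,y'$ are jointly normal standard vectors with cross-covariance $qI$, and $f$ is a product of Hermite polynomials of total degree $m$ in distinct coordinates, then $E(f(y)\mid y')=q^mf(y')$.

**Step 1.** *Under (2.3), $B(V;k)\ge(2-o(1))k\Lambda/n$.*

Let $\zeta=4\lambda/p=4e^{-\Lambda}$, and define $M$ by $P(|N(0,1)|>M)=\zeta$. Then $M^2\sim2\Lambda$. With $a$ uniform on the unit sphere of $\mathbb R^p$, put
$$g(z)=\zeta^{-1}1\{|z|>M\},\qquad \ell(y)=E_A\prod_{i\in A}g(y_i),\qquad F=E_a[\ell(Xa)\,aa^t].$$
Under the density $\prod_{i\in A}g(a^tx_i)$, the rows outside $A$ are regular and independent of those in $A$. Therefore
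$$E\langle V-I_p,F\rangle\le B(V;k),\qquad E\langle S_0-I_p,F\rangle\ge k(M^2-1)/n. \tag{6.3}$$

Write $g=1+\sum_{j\ge1}g_jH_{2j}$ and $\xi(q)=\sum_{j\ge1}g_j^2q^{2j}$. Since $\xi(1)\le1/\zeta$,
$$\lambda\xi(q)\le pq^2/4. \tag{6.4}$$
For standard normal variables $z,z'$ with correlation $q\ge0$, Nelson's (1973) inequality gives
$$1+\xi(q)=E\,g(z)g(z')\le(Eg^{1+q})^{2/(1+q)}\le e^{2q\Lambda}.$$
So $\xi(1/\Lambda)\le e^2$. As the coefficients of $\xi$ are nonnegative,
$$g_1^2\le e^2\Lambda^2,\qquad \xi(q)-g_1^2q^2\le e^2\Lambda^4q^4\quad\text{for }|q|\le1/\Lambda. \tag{6.5}$$

For an even function $f$ on $\mathbb R^n$, let $|f|_q^2$ be the sum of the squared norms of its Hermite components, with degree $m$ weighted by $q^m$. With $\omega_j=\binom kj/\binom nj$ we have
$$\ell=\sum_{T\subset\{1,\dots,n\}}\omega_{|T|}\prod_{i\in T}(g(y_i)-1).$$
Let $\ell_0=\sum_j\omega_jg_1^je_j$, where $e_j=\sum_{|T|=j}\prod_{i\in T}H_2(y_i)$. By orthogonality,
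$$|\ell-\ell_0|_q^2=\sum_j\kappa_j\{\xi(q)^j-(g_1^2q^2)^j\}\le\lambda\{\xi(q)-g_1^2q^2\}e^{\lambda\xi(q)}. \tag{6.6}$$

Next we approximate $\ell_0$ by a radial function. The density of $N(0,1+\sqrt2\,t)$ with respect to $N(0,1)$ is
$$\sum_mt^m\Big\{2^{-m}\tbinom{2m}m\Big\}^{1/2}H_{2m}.$$
Let $r_j$ be the coefficient of $t^j$ in its $n$-fold product. This polynomial is radial and of pure Hermite degree $2j$. It satisfies
$$Er_je_j=Ee_j^2=\binom nj,\qquad Er_j^2=\frac{n(n+2)\cdots(n+2j-2)}{j!},$$
where the second identity comes from expanding $(1-2t^2)^{-n/2}$. The squared distance from $e_j$ to the line through $r_j$ is thus
$$\binom nj\Big(1-\prod_{i<j}\frac{n-i}{n+2i}\Big)\le\binom nj\frac{3j(j-1)}{2n}.$$
Replacing each $e_j$ by its projection on this line yields a radial polynomial $r$ with
$$|\ell_0-r|_q^2\le\frac3{2n}(\lambda g_1^2q^2)^2e^{\lambda\xi(q)}. \tag{6.7}$$

The matrix $G=E_a[r(Xa)aa^t]$ is a function of $X^tX$. By Mehler's formula,
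$$\|F-G\|^2=E\big[q^2|\ell-r|_q^2\big],$$
where $q$ is the inner product of two independent copies of $a$. By (6.4)–(6.7), $|\ell-r|_q^2$ is at most $C\lambda\Lambda^4q^4e^{pq^2/4}$ for $|q|\le1/\Lambda$, and at most $pe^{pq^2/4}$ everywhere. The even moments of $\sqrt p\,q$ do not exceed the standard normal ones, so $E(q^6e^{pq^2/4})\le Cp^{-3}$ and $Ee^{3pq^2/8}\le2$. Hence
$$\frac{p^2}{n}\|F-G\|^2\le C\frac{k^2\Lambda^4}{n^2p}+\frac{2p^3}{n}e^{-p/(8\Lambda^2)}=o\Big(\frac{k^2\Lambda^2}{n^2}\Big),$$
because $p/(\log n)^3\to\infty$. Now apply (6.2) and (6.3).

**Step 2.** *The theorem holds if $p/(k\Lambda)$ has a limit in $(0,\infty)$.*

Put $L=\log(n/k)$. Since $\Lambda=L+\log(p/k)$, we have $L\sim\Lambda$, $p\asymp kL$, $k=o(p)$ and $p=o(n)$. Also $\tau/p\to1+\beta_0$ for some $\beta_0>0$. Fix $0<\beta<\beta_0$. Then fix $\eta,\delta>0$ such that, for large $n$,
$$\tfrac p2\{\psi(1+\beta)+\eta\beta\}\le(1-\delta)kL. \tag{6.8}$$

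Let $v\in\mathbb R^n$ have entries $\pm k^{-1/2}$ on $A$, with independent symmetric signs, and zeros elsewhere. Under $P_v$, let the columns of $X$ be independent $N(0,I_n+\beta vv^t)$. The rows outside $A$ are again regular and independent of those in $A$. The likelihood ratio is
$$\ell(w)=(1+\beta)^{-p/2}\exp\Big\{\frac{\beta|w|^2}{2(1+\beta)}\Big\},\qquad w=X^tv.$$

For $T\subset A$ with $|T|=\rho k>0$, let $v_T$ be the restriction of $v$ to $T$, rescaled to unit length. The likelihood ratio $\ell_{v,T}$ of the rows in $T$ has the same form, with $\beta\rho$ and $X^tv_T$ in place of $\beta$ and $w$. Let $\Omega_v$ be the event that
$$|X^tv_T|^2\le(1+\eta)(1+\beta\rho)p\quad\text{for all such }T.$$
Then $P_v(\Omega_v^c)\le2^ke^{-p\psi(1+\eta)/2}\le e^{-cp}$. Convexity gives $\psi(1+\beta\rho)\le\rho\psi(1+\beta)$, so (6.8) implies
$$\ell_{v,T}\le e^{(1-\delta)|T|L}\quad\text{on }\Omega_v. \tag{6.9}$$

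Put $\Gamma(w)=\ell(w)ww^t/p$ and $F=E_v[\Gamma(X^tv)1_{\Omega_v}]$. Both $w$ and $\Omega_v$ depend only on the rows in $A$, and $\sum_{i\in A}(w^tx_i)^2\ge(v^tXw)^2=|w|^4$. Conditioning on these rows gives
$$\begin{aligned}E\langle V-I_p,F\rangle&\le(1+\beta)B(V;k),\\ E\langle S_0-I_p,F\rangle&\ge\frac{E_{P_v}[(|w|^4-k|w|^2)1_{\Omega_v}]}{np}\sim(1+\beta)^2\frac pn .\end{aligned}$$
By (6.2), it suffices to find a function $G$ of $X^tX$ with
$$\|F-G\|^2=o(1/n), \tag{6.10}$$
and then to let $\beta\uparrow\beta_0$.

*(a) Choice of $G$.* For unit vectors $u,u'$ with $u^tu'=R$, let $f(R)=E\langle\Gamma(X^tu),\Gamma(X^tu')\rangle$. Suppose $|R|<\min(1,1/\beta)$. The weight $\ell(X^tu)\ell(X^tu')$ has total mass $(1-\beta^2R^2)^{-p/2}$. After normalization, it makes the $p$ coordinate pairs of $(X^tu,X^tu')$ independent and normal, with variance and covariance
$$\frac{(1+\beta)(1+\beta R^2)}{1-\beta^2R^2}\qquad\text{and}\qquad\frac{(1+\beta)^2R}{1-\beta^2R^2}.$$
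Consequently, for $|R|\le c$,
$$f(R)=\frac{(1+\beta)^2\{(1+\beta R^2)^2+(p+1)(1+\beta)^2R^2\}}{p\,(1-\beta^2R^2)^{p/2+2}}\le C\Big(\frac1p+R^2\Big)e^{CpR^2}. \tag{6.11}$$

For small $R\ge0$, $f(R)$ is the squared norm of $E(\Gamma(w)\mid z)$, where $z$ is standard normal with cross-covariance $\sqrt R\,I_p$ with $w$. Parseval's identity gives $f(R)=\sum_j\varphi_jR^{2j}$, where $\varphi_j$ is the squared norm of the Hermite component of $\Gamma$ of degree $2j$. Let $d=\lceil\log n\rceil$. Taking $R^2=j/p$ in (6.11) yields
$$\varphi_j\le p^{-1}(Cp/j)^j,\qquad1\le j\le d. \tag{6.12}$$

Let $\Gamma_d$ and $f_d$ be the expansions of $\Gamma$ and $f$ up to degree $2d$. Put $G=E_u\Gamma_d(X^tu)$, with $u$ uniform on the unit sphere of $\mathbb R^n$. This is a function of $X^tX$. By Mehler's formula,
$$\|G\|^2=E\langle G,E_v\Gamma(X^tv)\rangle=Ef_d(u_1).$$

From (6.12) and $|H_m(z)|\le\{C(1+|z|)\}^m$, the Frobenius norms satisfy $|G|_F\le\{n(1+|X|_F)\}^{Cd}$. By the Cauchy–Schwarz inequality under $P_v$, inserting $1_{\Omega_v}$ changes the middle term above by at most $\exp(C\log^2n-cp)$. Therefore
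$$\|F-G\|^2=\|F\|^2-Ef_d(u_1)+o(1/n). \tag{6.13}$$

*(b) The norm of $F$.* Let $v'$ be an independent copy of $v$, with support $A'$. Put $w'=X^tv'$ and $R=v^tv'$. Then
$$\|F\|^2=p^{-2}E_{v,v'}E\big[\ell(w)\ell(w')(w^tw')^21_{\Omega_v\cap\Omega_{v'}}\big].$$

Suppose first that $s>k/L^2$. On $\Omega_v\cap\Omega_{v'}$ we have $(w^tw')^2\le Cp^2$. Of the two events, retain only (6.9) for $v'$ and $T=A\cap A'$. Integrating out the rows in $A'\setminus A$ replaces $\ell(w')$ by $\ell_{v',T}$, so the pair contributes at most $Ce^{(1-\delta)sL}$. Since $P(s=j)\le\kappa_j\le(ek/j)^je^{-jL}$, all these pairs contribute at most
$$C\sum_{j>k/L^2}(eL^2e^{-\delta L})^j\le Ce^{-\delta k/(2L)}=o(1/n).$$
Here we used $k/L\asymp p/L^2\gg\log n$.

If $s\le k/L^2$, then $|R|\le L^{-2}$, and the pair contributes at most
$$f(R)\le f_d(R)+4^{-d}f(2R).$$
Given $s$, the variable $kR$ is a sum of $s$ independent signs, and $ps/k^2\to0$ uniformly. By (6.11), the conditional mean of $f(2R)$ is therefore bounded. As $4^{-d}=o(1/n)$ and $f_d\ge0$,
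$$\|F\|^2\le Ef_d(R)+o(1/n). \tag{6.14}$$

*(c) Comparison of moments.* We have
$$Ee^{tR}=\sum_i\kappa_i\{\cosh(t/k)-1\}^i.$$
The Taylor coefficients of $\cosh z-1$ are at most those of $(z^2/2)e^{z^2/2}$. So, for $1\le j\le d$,
$$ER^{2j}\le\frac{(2j)!}{(2k^2)^j}\sum_{i=1}^j\kappa_i\frac{i^{\,j-i}}{(j-i)!}.$$
Since $d\le k\le n/2$, the term $i=j$ equals
$$\frac{(2j-1)!!}{n^j}\prod_{i<j}\frac{(1-i/k)^2}{1-i/n}\le\frac{(2j-1)!!}{\prod_{i<j}(n+2i)}=Eu_1^{2j}.$$
The other terms occur only for $j\ge2$. Using $\kappa_i\le\lambda^i/i!$ and $\binom ji\le j^2\binom{j-2}{i-1}$, they sum to at most
$$(2j-1)!!\,k^{-2j}j^3\lambda(\lambda+j)^{j-2}.$$
Together with (6.12), this gives
$$Ef_d(R)-Ef_d(u_1)\le\frac{p}{nk^2}\sum_{j=2}^dC^j\Big(\frac pn+\frac{pd}{k^2}\Big)^{j-2}=o(1/n),$$
because $p/n\to0$ and $pd/k^2\asymp L^2d/p\to0$. With (6.13) and (6.14), this proves (6.10).

**Step 3.** Every subsequence has a further subsequence along which $p/(k\Lambda)$ converges in $[0,\infty]$. If the limit is $\infty$, then $\tau\sim p$ and Proposition 1 applies. If it is 0, then $\tau\sim2k\Lambda$ and Step 1 applies. Otherwise Step 2 applies. ∎

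### Proof of Theorem 2

Equivariance follows from the invariance of $\pi$. If $J$ consists of regular observations, Bonferroni's inequality and Basu's theorem give
$$P(\pi(J)<u)\le2nu,\qquad \pi(J)\text{ is independent of }S_J. \tag{6.15}$$

(i) Let $S$ be the covariance matrix of the whole sample. We always have
$$0\le\tilde V\le\frac{n-1}{h-1}S\le2S,$$
and $\tilde V=S$ if the whole sample is accepted. At $\Phi$, (6.15) thus gives $|E\tilde V_{11}-1|\le2n^{-3}$ and $E(V^*_{11}-S_{11})^2\le Cn^{-3}$. So $V^*$ is well defined, and it is unbiased by equivariance. By completeness, $V^*_{11}-S_{11}$ is uncorrelated with $S_{11}$. Hence $\operatorname{Var}V_{11}^*\le2/(n-1)+Cn^{-3}$.

(ii) Replace $k\le h-p-1$ points, and let $J$ index the others, so that $|J|\ge h$. General position gives $\theta_j^+(J)<1$ for all $j$ in (3.1). The $\theta_j^\pm$ are continuous on nonsingular samples. Hence 1 lies in the support of $\Theta^+_{j,|J|}$, as one sees by moving one point far away, and $\theta^-_j(J)$ lies in the support of $\Theta^-_{j,|J|}$. Thus $\pi(J)>0$.

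For every selected $I$, $\pi(I)$ is then bounded below by a positive number not depending on the outliers. Since $\Theta^+_{j,m}<1$ almost surely, all the $\theta_j^+(I)$ in (3.1) are at most some $t_0<1$ not depending on the outliers. As $|I\cap J|\ge p+1$,
$$0<W_{I\cap J}\le W_I\le(1-t_0)^{-1}W_{I\cap J}.$$
There are finitely many matrices $W_{I\cap J}$, so $V^*$ neither explodes nor implodes. Finally, $h-p=\lfloor(n-p+1)/2\rfloor$, which is the upper bound of Davies (1987). ∎

### Two lemmas

By (3.1), if $\pi(I)\ge u$ and $P(\Theta^+_{j,m}>t)<u$, then $\theta^+_j(I)\le t$. Likewise, $P(\Theta^-_{j,m}<t)<u$ implies $\theta^-_j(I)\ge t-1/n$. In this way bounds for normal samples carry over to arbitrary data.

For $A\subset\{1,\dots,m\}$ of size $j$, let $P_A$ be the orthogonal projection on the $j$-dimensional space of vectors that sum to zero and are constant outside $A$. Then
$$Q_0(y)-Q_j(y)=N_j(y)^2,\qquad N_j(y)=\max_{|A|=j}|P_Ay|.$$
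Put $t_{j,m}=EN_j(y)^2/(m-1)$ for standard normal $y\in\mathbb R^m$.

**Lemma 1.** *Let $n$ be large, $p\ge\log n$, $m=|I|\ge h$ and $1\le j\le m-p-1$.*

(a) *If $m-j\ge p+\eta n$ and $\pi(I)\ge u>0$, then $1-\theta^+_j(I)\ge c_\eta u^{C_\eta/n}$.*

(b) *If $I$ is accepted, then $|\theta_j(I,a)^{1/2}-t_{j,m}^{1/2}|\le C\sqrt{p/n}$ for all $a\neq0$.*

(c) *We have $(m-1)t_{j,m}\le j\{1+\sqrt{2\log(em/j)}\}^2+1$. If $j\le m/2$, then $|t_{j,m+1}-t_{j,m}|\le3/m$.*

(d) *Assume (2.3) and $k\le p$. If $I$ is accepted and $m\ge n-k$, then $\theta^+_k(I)\le(1+o(1))\tau/n$.*

*Proof.* (a) The smallest singular value of a standard normal $N\times p$ matrix, $N\ge p\ge2$, is below $t(N-p+1)/(e\sqrt N)$ with probability at most $t^{N-p+1}$ (Chen and Dongarra, 2005, Lemma 4.1). Apply this with $N=m-j-1$ and $t=(2^{-n}u/3)^{1/(\eta n)}$ to all subsets of size $m-j$ of a standard normal sample. With probability at least $1-u/3$, all their matrices $W$ exceed $t^2\eta^2e^{-2}nI_p$. With the same probability, the matrix $W$ of the whole sample is at most $\{2\sqrt n+\sqrt{2\log(3/u)}\}^2I_p$. The ratio of these two bounds is a lower bound for $1-\Theta^+_{j,m}$.

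(b) Let $Z$ be a standard normal $m\times p$ matrix and $N$ a seminorm with $N(y)\le|y|$. Theorem 11.1.5 of Vershynin (2018) and Gaussian concentration give
$$\sup_{|a|=1}\big|N(Za)-(EN(y)^2)^{1/2}\big|\le C(\sqrt p+\sqrt x)$$
with probability at least $1-e^{-x}$. Apply this with $x=5\log n$ to $N_j$ and to $Q_0^{1/2}$. Take the ratio, using $N_j\le Q_0^{1/2}$ and $EQ_0=m-1$.

(c) Gaussian concentration gives $EN_j\le\sqrt j+\{2\log\binom mj\}^{1/2}$ and $\operatorname{Var}N_j\le1$. This proves the first claim. Adding an observation $z$ raises $EQ_0$ by 1. It raises $Q_j$ by an amount between 0 and $(z-\hat y)^2$, where $\hat y$ is the mean of the points retained before. Since $E\hat y^2\le m/(m-j)\le2$, the value of $EN_j^2$ changes by at most 2. As $t_{j,m}\le1$, the second claim follows.

(d) We have $\Theta^+_{k,m}=\max_A\|\Pi P_A\|_{\rm op}^2$, where $\Pi$ projects on the span of the centered columns of $Z$. For a fixed centered unit vector $v$, $|\Pi v|^2$ is distributed as $\chi^2_p/(\chi_p^2+\chi^2_{m-1-p})$.

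Fix $\eta\in(0,1)$ and take an $\eta$-net of the unit sphere in the range of each $P_A$. Since $k\le p$, the nets have at most
$$\binom mk(3/\eta)^k\le e^{(1+o(1))k\Lambda}$$
points in total. Also, $\psi((1+\eta)x)\ge(1+\eta)\psi(x)+\psi(1+\eta)$ for $x\ge1$. Bounding the numerator by $(1+\eta)\tau$ and the denominator from below by $(1-\eta)n$, we obtain
$$P\Big(\Theta^+_{k,m}>\frac{(1+\eta)\tau}{(1-\eta)^3n}\Big)\le e^{(1+o(1))k\Lambda}\big(e^{-(1+\eta)k\Lambda-cp}+e^{-cn}\big)<n^{-4}$$
for large $n$. Let $\eta\downarrow0$. ∎

**Lemma 2.** *If $y\in\mathbb R^m$ is not constant, $1\le k\le K$ and $K+k\le m/2$, then*
$$\theta_{K+k}(y)\le(1+k/K)\,\theta_K(y)+4k/m .$$

*Proof.* Put $j=K+k$. Let $\hat y$ be the mean of the points retained in $Q_j$, and let
$$D=\sum(y_i-\hat y)^2=Q_0+m(\hat y-\bar y)^2.$$
Of the $j$ deleted points, delete only the $K$ farthest from $\hat y$. This shows that $Q_K\le D-(K/j)(D-Q_j)$, that is,
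$$Q_0-Q_j\le\frac jK(Q_0-Q_K)+\frac kK\,m(\hat y-\bar y)^2.$$
The between-groups sum of squares is at most $Q_0$, so
$$m(\hat y-\bar y)^2\le\frac{j}{m-j}\,Q_0. \tag{6.16}$$
Finally, $kj/\{K(m-j)\}\le4k/m$. ∎

### Proof of Proposition 2

By symmetry, it suffices to bound $W_I$ from below by a multiple of $W_J$. Passing from $W$ to $S$ costs $O(k/n)$ in $\Delta$. This is $O(b/n)$, and it is $o(\tau/n)$ under (2.3). With $\theta_0^+=0$, we have
$$W_I\ge W_{I\cap J}\ge\{1-\theta^+_j(J)\}W_J\qquad\text{for }j\ge|J\setminus I|. \tag{6.17}$$

Fix a small absolute constant $c_0$. If $b\ge c_0n$, then (i) follows from (6.17) with $j=k$ and Lemma 1(a). So assume $b<c_0n$. This holds eventually in case (ii), where also $\tau/n\to0$.

*The case $k\le p$.* Lemma 1(b, c) gives
$$\theta_k^+(J)\le C\{p+k\log(en/k)\}/n\le Cb/n.$$
In case (ii), Lemma 1(d) gives $\theta_k^+(J)\le(1+o(1))\tau/n$. Both claims now follow from (6.17).

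*The case $k>p$.* Put $K=\min(\lceil k^2/p\rceil,\lfloor n/100\rfloor)$ and $\Lambda'=\log(n/K)$. Then $k\le K\le2k^2/p$ and $\Lambda'\le C\log(e+np/k^2)$. After any $K$ points are deleted from $I$, all but at most $K+k$ points of $J$ remain. Hence
$$\frac{a^tW_Ia}{a^tW_Ja}\ge\frac{1-\theta_{K+k}(J,a)}{1-\theta_K(I,a)}=1-\frac{\theta_{K+k}(J,a)-\theta_K(I,a)}{1-\theta_K(I,a)}. \tag{6.18}$$

Let $t=t_{K,|J|}$. By Lemma 1(c),
$$t\le\frac14\qquad\text{and}\qquad t\le\frac{K(2\Lambda'+C\sqrt{\Lambda'})}{n-k-1}.$$
By Lemma 1(b, c), both $\theta_K(I,a)$ and $\theta_K(J,a)$ differ from $t$ by at most
$$C\big(\sqrt{tp/n}+p/n+k/n\big)\le Ck\sqrt{\Lambda'}/n.$$
In particular, $\theta_K(I,a)\le1/2$. Lemma 2 now gives
$$\theta_{K+k}(J,a)-\theta_K(I,a)\le\frac kK\,t+\frac{Ck\sqrt{\Lambda'}}n\le\frac{k(2\Lambda'+C\sqrt{\Lambda'})}{n-k-1}.$$
With (6.18), this proves (i). In case (ii), $\Lambda'\sim\Lambda\to\infty$ and $\theta_K(I,a)\to0$ uniformly. So (6.18) is at least $1-(2+o(1))k\Lambda/n$, and $2k\Lambda\le\tau$. ∎

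### Proof of Theorem 3

Condition (2.3) implies the conditions of Proposition 2(i) for some $\eta$ and large $n$. By equivariance, take $(\mu,\Sigma)=(0,I_p)$. Let $J$ index the regular observations. The factor relating $V^*$ to $\tilde V$ is $1+O(n^{-3})$, so it suffices to study $\tilde V$.

Suppose $J$ is not accepted. Every selected $I$ has $\pi(I)\ge\pi(J)$ and $|I\cap J|\ge h-k\ge p+\eta n/2$. Lemma 1(a) and (6.17), with $I$ and $J$ exchanged, give $\tilde V\le C\pi(J)^{-1/4}S_J$ for large $n$. By (6.15), this event contributes $O(n^{-2})$ to $E|\tilde V_{11}-(S_J)_{11}|$.

If $J$ is accepted, every selected $I$ is accepted and has $|I|\ge|J|\ge n-k$. So Proposition 2 applies. Since $ES_J=I_p$ and $b\le Cn$, we obtain the second assertion of the theorem. When $p/n\to0$, we also obtain $B(V^*;k)\le(1+o(1))\tau/n$.

By passing to subsequences, it remains to treat $p/n\to\gamma\in(0,1)$. Then $k=o(n)$ and $\tau/n\to\gamma$. Let $J$ be accepted and $I$ selected. Lemma 1(d) and (6.17) give
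$$W_I\ge(1-\gamma-o(1))W_J,\qquad W_I-W_{I\cap J}\le\Big(\frac\gamma{1-\gamma}+o(1)\Big)W_J. \tag{6.19}$$
The first inequality bounds the downward bias by $\gamma+o(1)$.

For the upward bias, let $Y$ have rows $(x_i-\bar x_J)^t$, $i\in I\setminus J$. Then $W_I\le W_J+Y^tY$. On the other hand,
$$a^t(W_I-W_{I\cap J})a\ge\Big(1-\frac k{|I|}\Big)\sum_{i\in I\setminus J}\{a^t(x_i-\bar x_{I\cap J})\}^2.$$
As in (6.16), $k\{a^t(\bar x_{I\cap J}-\bar x_J)\}^2=o(1)\,a^tW_Ja$. So (6.19) implies
$$|Ya|^2\le\Big(\frac\gamma{1-\gamma}+o(1)\Big)a^tW_Ja\qquad\text{for all }a. \tag{6.20}$$

Let $\mathcal E$ be the span of the vectors $x_i-\bar x_J$, $i\notin J$. It has dimension at most $k$ and is independent of $W_J$. The left side of (6.20) depends only on the component of $a$ in $\mathcal E$. Minimizing the right side over the other component replaces $W_J$ by its Schur complement on $\mathcal E$. Given $\mathcal E$, this complement is a standard Wishart matrix with $|J|-1-p+\dim\mathcal E$ degrees of freedom. Its largest eigenvalue is $(1-\gamma+o(1))n$ with probability tending to one, uniformly in the outliers.

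On that event, $Y^tY\le(\gamma+o(1))nI_p$ for every selected $I$. Hence
$$\tilde V_{11}\le(S_J)_{11}+\gamma+o(1).$$
The complementary event contributes $o(1)$ to the mean, because $\tilde V\le CS_J$ whenever $J$ is accepted. This completes the upper bound. The matching lower bound follows from Theorems 1 and 2. ∎

### Proof of Corollary 1

Theorems 1 and 3 cover the case $k^2/(np)\to0$. By passing to subsequences, we may otherwise assume $k\ge c\sqrt{np}$. Then $B(V^*;k)\le Ck/n$ by Theorem 3.

Let $r=1-k/(2n)$. The law $N(0,\operatorname{diag}(r^{-2},1,\dots,1))$ dominates $r\Phi$. A sample from it is therefore a sample from $\Phi$ with a binomial number of outliers. This number is at most $k$ on an event $\Omega$ of probability at least $1/2$. Since $V$ is unbiased at this law,
$$B(V;k)\ge E[(V_{11}-1)1_\Omega]\ge\tfrac12(r^{-2}-1)-\frac C{\sqrt n}\ge\frac k{2n}-\frac C{\sqrt n}.$$
As $k/\sqrt n\to\infty$, the ratio of the two maxbiases is bounded. ∎

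### Proof of Proposition 3

The argument is that of Nisan and Szegedy (1994). We may assume $k>D^2$. Put $j$ outliers at the same point $y$. The bias of $a^tVa$ at $\Phi$, for $|a|=1$, is then a polynomial $P(j)$ of degree at most $D$, with $P(0)=0$.

Let $M=\max_{[0,k]}|P'|$. Then $|P|\le B(V;k)+M/2$ on $[0,k]$. Markov's inequality for polynomials gives
$$M\le\frac{2D^2}{k}\Big\{B(V;k)+\frac M2\Big\}.$$
Hence $B(V;k)\ge(k/D^2-1)|P(1)|/2$. By the proof of Proposition 1, the supremum of $|P(1)|$ over $y$ and $a$ is at least $(p+1)/n$. ∎
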